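# Linear Regret and an Exact Exploration Threshold for Sequential Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

METALIC (Li et al., 2023) uses Gaussian process (GP) bandits to select interface conditions for multi-domain physics-informed neural networks. Its single-bandit version has regret $\tilde O(\sqrt T)$. Its sequential version, in which a first bandit is rewarded by the outcome of a second, has no guarantee. We determine how far the guarantee extends. We assume that the errors of the two training phases are independent draws from the method's own priors, that hyperparameters are fixed, and that the intermediate loss is a one-to-one function of the first action.

For PDE parameters sampled uniformly from a cube, the Bayesian regret is linear under Thompson sampling, and under UCB with any fixed schedule between a positive constant and $t^{1-\varepsilon}$. This holds whenever the second bandit has polynomially sublinear regret, even if it is an oracle. With arbitrary tuning of the exploration coefficients, the regret is still at least $T/\mathrm{polylog}(T)$. For a single PDE, tuning does help. We find the exact threshold on the ratios of the UCB coefficients, for any number of phases, that separates linear from $\tilde O(\sqrt T)$ regret.

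## 1 Introduction

Multi-domain physics-informed neural networks (PINNs) solve a partial differential equation (PDE) with one network per subdomain. Their accuracy depends on which conditions are imposed at the interfaces. Li et al. (2023) treat this choice as a contextual multi-arm bandit (MAB), with the PDE parameters as context and the $2^s$ subsets of $s$ conditions as arms.

They propose two models. METALIC-single uses one set of conditions throughout training, and they prove that its regret is $\tilde O(\sqrt{2^sT})$. METALIC-seq uses one bandit for the ADAM phase and another for the L-BFGS phase, and adds the discounted reward of the second to the reward of the first.

The sequential model does best in most of their experiments, but it is not analyzed. One might expect the guarantee to carry over. The second bandit is well specified, so its choices improve and the rewards of the first stabilize. For finite action sets, Kao et al. (2022) showed that a larger first-stage bonus absorbs the transient.

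We show that this expectation is wrong for a continuum of PDEs, and we find exactly when it is right for a single PDE. In the model of Section 2, our contributions are as follows.

- **Linear Regret.** With uniformly sampled PDE parameters, METALIC-seq has Bayesian regret $\Theta(T)$. This holds for Thompson sampling (TS) and for the upper confidence bound (UCB) schedule of Li et al. Multiplying the first-stage bonus by a constant or a polylogarithm does not help.
- **A Bound for Every Tuning.** In the same setting, let the first-stage coefficient depend on the horizon and the history, and let the second stage be arbitrary. The regret is still $\Omega(T/(\log T)^{2d(d+3)})$ for $d$ PDE parameters. A single bandit on pairs of actions achieves $\tilde O(\sqrt T)$.
- **An Exact Threshold.** For a single PDE and any number of phases, we characterize the ratios of UCB coefficients that allow $\tilde O(\sqrt T)$ regret, except on the boundary. For the nine conditions and discount $0.9$ used by Li et al., the first coefficient must be about $282$ times the second.

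## 2 Background

**Reward Model.** Let $\mathcal P=\{0,1\}^s$, $K=2^s$ and $\mathcal X=[-1,1]^d$, with $s,d\ge1$. We use the kernels from the analysis of Li et al.,
$$\kappa_1(\beta,\beta')=e^{-\tau_1|\beta-\beta'|^2},\qquad \kappa_2(a,a')=e^{-\tau_2\|a-a'\|_1/s},\qquad \tau_1,\tau_2>0 .$$
A first action $a$ produces a training loss $\ell(a)$, and these $K$ numbers are distinct. The negative errors of the two phases are independent centered GPs $f_1(\beta,a)$ and $f_2(\beta,a,b)$, with covariances
$$\kappa_1(\beta,\beta')\kappa_2(a,a')\qquad\text{and}\qquad \kappa_1(\beta,\beta')\,e^{-\tau_1(\ell(a)-\ell(a'))^2}\kappa_2(b,b').$$
In round $t$ the learner sees $\beta_t$, chooses $a_t$ and then $b_t$, and observes
$$y_{1,t}=f_1(\beta_t,a_t)+\eta_{1,t},\qquad y_{2,t}=f_2(\beta_t,a_t,b_t)+\eta_{2,t}.$$
The noises are independent $N(0,\sigma_0^2)$ with $\sigma_0>0$. For a discount $\gamma\in(0,1]$, put $\phi=f_1+\gamma f_2$ and
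$$\Delta_t=\max_{a,b}\phi(\beta_t,a,b)-\phi(\beta_t,a_t,b_t),\qquad R_T=\sum_{t\le T}\Delta_t .$$
Expectations include the draw of $f_1$ and $f_2$. Constants $c,C>0$ may depend on the model parameters and may change from line to line.

**Sequential MAB.** The first stage fits a GP with kernel $\kappa_1\kappa_2$ and noise variance $\sigma_0^2$ to the rewards $r_t=y_{1,t}+\gamma y_{2,t}$. Let $\mu_t$ and $\sigma_t$ be its predictive mean and standard deviation after $t$ rounds. It plays the action with the highest score at $\beta_t$. The UCB score is $\mu_{t-1}+\sqrt{c_t}\,\sigma_{t-1}$. The TS scores are sampled from the predictive distribution, either jointly or independently across actions.

A second stage is any rule that chooses $b_t$ from $(\beta_i,a_i)_{i\le t}$, from $(b_i,y_{2,i})_{i<t}$, and from its own randomness. We also allow it to know $f_2$. Its own regret is
$$R'_T=\sum_{t\le T}\big[\max_bf_2(\beta_t,a_t,b)-f_2(\beta_t,a_t,b_t)\big].$$
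We call it *sound* if there are $C,\varepsilon>0$ such that $\mathbb ER'_T\le CT^{1-\varepsilon}$ whenever each $a_t$ is a function of $\beta_1,\dots,\beta_t$, of $y_{2,1},\dots,y_{2,t-1}$, and of independent randomness. The oracle is sound. By Lemma A.4, so are both forms of TS, and UCB with the schedule of Li et al.,
$$c_t=2\log\big(K\pi^2t^2/(6\delta)\big),\qquad \delta\in(0,1).\tag{1}$$

**Benchmark.** The function $\phi$ is a GP whose covariance is $\kappa_1$ times a $K^2\times K^2$ matrix. Contextual GP-UCB on the pairs $(a,b)$ therefore has regret $O(\sqrt{T\log^{d+2}T})$ (Krause and Ong, 2011). The lower bounds below come from the sequential architecture alone.

## 3 Limits of Sequential Multi-Arm Bandits

### 3.1 A Continuum of PDEs

In this subsection the $\beta_t$ are independent and uniform on $\mathcal X$.

**Theorem 3.1.** *Let the second stage be sound. Let the first stage use TS, or UCB with a fixed sequence $c_t$ such that $\inf_t c_t>0$ and $c_t=O(t^{1-\varepsilon})$ for some $\varepsilon>0$. Then*
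$$\mathbb P\Big(\liminf_{T\to\infty}R_T/T>0\Big)>0,\qquad\text{and hence}\qquad \mathbb ER_T=\Theta(T).$$

The first GP has to learn $f_1+\gamma\max_bf_2$, which is only piecewise analytic. Suppose that an action $A$ has been played where one second action is best. The GP continues that analytic piece over all of $\mathcal X$, with variance $t^{-1+o(1)}$. It then stops trying $A$ in a region where a different second action would make $A$ optimal.

This trap is entered early, with a small probability that depends on the schedule. One could hope to avoid it by tuning to the horizon, for example with $\delta=1/T$ in (1). The next theorem limits every such tuning.

**Theorem 3.2.** *There are $c>0$ and $T_0$, depending only on the model parameters, such that the following holds for $T\ge T_0$. Let the second stage be arbitrary. Let the first stage use TS, or UCB with any coefficients $c_t\ge0$, which may depend on $T$ and on the rounds before $t$. Then*
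$$\mathbb ER_T\ge\frac{cT}{(\log T)^{2d(d+3)}}.$$

The mechanism here is different. With probability of order at least $h$, the best second action changes within distance $O(h)$ of a change of the best first action. For $h$ of order $(\log T)^{-2d}$, the GP cannot resolve the kink and misplaces the decision boundary. A bonus large enough to cover this error causes excessive exploration elsewhere.

### 3.2 A Single PDE

When $\beta_t$ is constant there are no kinks. The remaining difficulty is that exploration by later stages lowers the rewards of earlier ones. We treat $J\ge2$ phases.

The choices in the first $j$ phases form a node $v\in\mathcal P^j$. Phase $j$ yields $y_j=f_j(v)+N(0,\sigma_0^2)$. The $f_j$ are independent, centered, nondegenerate Gaussian vectors, and $f_1$ has covariance $\kappa_2$. Stage $j$ fits a GP with the prior of $f_j$ and noise variance $\sigma_0^2$ to the reward $\sum_{i\ge j}\gamma^{i-j}y_i$. It uses the score
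$$\mu+\alpha_j\sqrt{c_t}\,\sigma ,$$
where $\alpha_j>0$ and $c_t\ge0$ is a deterministic nondecreasing schedule. Ties are broken in a fixed order. The model of Section 2 with constant $\beta_t$ is a case of this with $J=2$.

Put $m=K-1$ and define
$$\Psi(\alpha,\theta)=\max_{0\le y\le1}\frac{\theta(1+my^2)+\alpha my(1-y)}{\sqrt{1+my^2}},\qquad \theta_J=0,\qquad\theta_{j-1}=\gamma\,\Psi(\alpha_j,\theta_j).$$

**Theorem 3.3.** *Consider the single-PDE model above.*

*(a) Suppose $\alpha_j>\theta_j$ for every $j$. There are $C_0,C$ such that, if $\delta\in(0,1)$ and $c_t\ge C_0\log(2t/\delta)$, then with probability at least $1-\delta$ we have $R_T\le C\sqrt{Tc_T}$ for all $T$.*

*(b) Suppose $\alpha_j<\theta_j$ for some $j$. Then for every nondecreasing schedule, $\liminf_T R_T/T>0$ with positive probability. There are $p_0,c_*>0$ such that this probability is at least $p_0$ for all schedules with $c_1\ge c_*$.*

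The last sentence shows that lowering $\delta$ in (1) does not make failure rare.

For two phases, the threshold on the ratio $\alpha_1^2/\alpha_2^2$ of the coefficients is $\gamma^2\rho_K$, where
$$\rho_K=\max_{0\le y\le1}\frac{m^2y^2(1-y)^2}{1+my^2}=(1-o(1))K .$$
The maximizer solves $my^3+2y=1$. This gives $\rho_4\approx0.35$, $\rho_8\approx1.37$ and $\rho_{512}\approx349$. With $\gamma=0.9$, equal coefficients fall under (b) exactly when $s\ge3$. For $s=9$ the threshold is about $282$.

For more phases, $\Psi(\alpha,\theta)\ge\sqrt K\,\theta$, with equality at $\alpha=\theta$. The infimum of $\alpha_1^2/\alpha_J^2$ over the region in (a) is therefore exactly $\gamma^{2(J-1)}\rho_KK^{J-2}$.

## 4 Related Work

The guarantee of Li et al. (2023) builds on Srinivas et al. (2010) and Krause and Ong (2011). It concerns only the single bandit, and our results do not contradict it.

The closest work to Theorem 3.3 is Kao et al. (2022). For finite hierarchical bandits, they obtain near-optimal regret by enlarging the leader's bonus by a factor of order $\sqrt K$, and they also treat deep hierarchies. Part (a) follows their idea that the bonus should cover the follower's average regret. The exact threshold and the matching impossibility in part (b) are, to our knowledge, new.

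Coquelin and Munos (2007) proposed depth-dependent bonuses for tree search. They and Orseau and Munos (2024) exhibit very long transients for UCT, and Shah et al. (2020) analyze polynomial bonuses. These rules use local visit counts. With the common clock $t$ used here, the failure is permanent. Other obstacles to composing learners appear in Agarwal et al. (2017) and Arora et al. (2021). Hron et al. (2020) found linear regret for independent LinUCB learners in a different two-stage architecture.

The Gaussian kernel is known to become confident away from its data, and Yarotsky (2013) used this to show that expected improvement can be inconsistent. Bogunovic and Krause (2021) prove worst-case linear regret under a fixed misspecification error. Kernel reinforcement learning commonly assumes that Bellman updates stay in the function class (Yang et al., 2020). Theorems 3.1 and 3.2 differ in that the environment is drawn from the assumed priors, the contexts are uniform, and $\tilde O(\sqrt T)$ regret is achievable. The misspecification is created by the algorithm itself.

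## 5 Conclusion

In our model, the regret guarantee for METALIC-single does not extend to METALIC-seq on a continuum of PDEs, under any exploration coefficients. For a single PDE it extends above an explicit threshold and fails below it.

These results are asymptotic and do not predict performance over a few hundred rounds. We leave open the boundary case of Theorem 3.3, the best power of the logarithm in Theorem 3.2, and the effect of refitting hyperparameters.

# Appendix

## A Auxiliary Results

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa_1\kappa_2$. Write $x_i=(\beta_i,a_i)$, $L_t=\log^{d+1}(et)$, and
$$\|g\|_t^2=\|g\|_{\mathcal H}^2+\sigma_0^{-2}\sum_{i\le t}g(x_i)^2,\qquad\text{so that}\qquad\sigma_t(x)=\sup\{g(x):\|g\|_t\le1\}.$$
We use three published facts.

- **(F1)** For $\kappa_1$ times any kernel on a finite set, the maximum information gain satisfies $\Gamma_t\le CL_t$, and $\sum_{i\le t}\sigma_{i-1}^2(x_i)\le CL_t$ (Srinivas et al., 2010; Krause and Ong, 2011).
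- **(F2)** Let $\eta_i$ be centered Gaussian with variance at most $2\sigma_0^2$, given $x_i$ and the past. With probability at least $1-\delta$, for all $t$ and all $g\in\mathcal H$,
$$\Big|\sum_{i\le t}\eta_ig(x_i)\Big|\le2\sigma_0^2\|g\|_t\sqrt{\Gamma_t+\log(1/\delta)}$$
(Abbasi-Yadkori, 2012).
- **(F3)** On a convex body containing a ball of radius $r$, a polynomial $p$ of degree $N$ satisfies $\max|\nabla p|\le2N^2r^{-1}\max|p|$ (Wilhelmsen, 1974).

We also use the expansion $\kappa_1(\beta,\beta')=\sum_{\nu\in\mathbb N^d}e_\nu(\beta)e_\nu(\beta')$ in the orthonormal basis
$$e_\nu(\beta)=\sqrt{(2\tau_1)^{|\nu|}/\nu!}\;\beta^\nu e^{-\tau_1|\beta|^2},\qquad \sum_{|\nu|=j}e_\nu(\beta)^2\le\frac{(2\tau_1d)^j}{j!}.\tag{2}$$

Call $F:\mathcal X\times\mathcal P\to\mathbb R$ *$M$-regular* if for every $t\ge1$ there is $F^t\in\mathcal H$ with $\|F-F^t\|_\infty\le M/t$ and $\|F^t\|_{\mathcal H}\le ML_t$. Each $g\in\mathcal H$ is $\|g\|_{\mathcal H}$-regular, and the constants add under sums.

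**Lemma A.1.** *Let $F$ be a centered Gaussian field on $\mathcal X\times I$, with $I$ finite, whose covariance is $\kappa_1$ times a positive definite matrix. Its law has full support in $C^1$. If $I=\mathcal P$, then $F$ is almost surely $M$-regular for some $M$. In that case there is also $M_0$ such that, for every $\varepsilon>0$, with positive probability $F$ is $M_0$-regular and $\|F\|_\infty\le\varepsilon$.*

*Proof.* Write $F(\beta,\cdot)=\sum_\nu\xi_\nu e_\nu(\beta)$ with i.i.d. nondegenerate Gaussian vectors $\xi_\nu$. The series converges in $C^1$ and its finite sums range over a dense subspace. This gives full support.

The variable $M'=\sup_\nu|\xi_\nu|/(1+|\nu|)$ is almost surely finite. By (2), truncation at degree $\lceil\log(et)\rceil$ shows that $F$ is $CM'$-regular. The event $M'\le1$ has positive probability. It keeps positive probability if finitely many $\xi_\nu$ are also required to be arbitrarily small. ∎

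The lemma applies to $f_1$, $f_2$ and $\phi$, and to their restrictions to a fixed $b$, because the losses $\ell(a)$ are distinct.

The next lemma is a standard bound for corrupted responses; compare Bogunovic et al. (2020).

**Lemma A.2.** *Let $\mu_t$ be the fit to responses $F(x_i)+\zeta_i+\eta_i$, $i\le t$, where $F$ is $M$-regular and $\zeta$ is arbitrary. Put $E=\|\zeta\|_2+(M+1)L_t$. If the inequality in (F2) holds at time $t$, then with $C$ depending on $\delta$,*
$$|\mu_t(x)-F(x)|\le M/t+CE\,\sigma_t(x)\quad\text{for all }x,\qquad\|\mu_t\|_{\mathcal H}\le CE .$$

*Proof.* First let $F=g\in\mathcal H$. The normal equations give, for all $k\in\mathcal H$,
$$\langle\mu_t-g,k\rangle_t=-\langle g,k\rangle_{\mathcal H}+\sigma_0^{-2}\sum_{i\le t}(\zeta_i+\eta_i)k(x_i).$$
Hence
$$\|\mu_t-g\|_t\le\|g\|_{\mathcal H}+\|\zeta\|_2/\sigma_0+C\sqrt{L_t},\tag{3}$$
and the last term is absent if $\eta=0$. In general take $g=F^t$, which changes $\|\zeta\|_2$ by at most $M$. ∎

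Call the first $t$ contexts *spread* if the frequency of every axis-parallel box is within $t^{-1/3}$ of its probability. By the Vapnik–Chervonenkis inequality, this holds almost surely for all large $t$.

**Lemma A.3.** *Let $P\subset\mathcal X$ be a convex body containing a ball of radius $r$. There are $c,C$ depending on $r$ such that the following holds for large $t$. Suppose the contexts are spread, and at most $ct/\log^{2d}t$ rounds $i\le t$ have $\beta_i\in P$ and $a_i\ne a$. Then*
$$\sup_{\beta\in P}\sigma_t^2(\beta,a)\le\frac{C\log^{2d}t}{t},\qquad\sup_{\beta\in\mathcal X}\sigma_t^2(\beta,a)\le t^{-1+o(1)}.$$

*Proof.* Let $\|g\|_t\le1$ and $N=\lceil5\log t/\log\log t\rceil\le\log t$. By (2),
$$g(\beta,a)=e_0(\beta)p(\beta)+O(t^{-2})$$
for a polynomial $p$ of degree at most $N$. Put $q=\max_P|p|$.

By (F3) and convexity, $|p|\ge q/2$ on a cube in $P$ whose side is of order $\log^{-2}t$. This cube contains at least $c't/\log^{2d}t$ contexts. If $c\le c'/2$, action $a$ was played at no fewer than half of them. Since $\sum_i g(x_i)^2\le\sigma_0^2$, we get $q\le Ct^{-1/2}\log^dt$. This proves the first bound.

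Chebyshev's bound on polynomial growth, applied along lines through the center of the ball, gives $|p|\le C^Nq=t^{o(1)}q$ on $\mathcal X$. This proves the second. ∎

**Lemma A.4.** *A second stage that uses the posterior of $f_2$ is sound if it runs UCB with schedule (1), joint TS, or independent TS.*

*Proof.* For the choices of $a_t$ allowed in the definition, the second GP is the true posterior of $f_2$. Let $\mu_b,\sigma_b$ be its mean and standard deviation at $(\beta_t,a_t,b)$. By (F1) and Cauchy–Schwarz, it suffices to bound the expected regret of round $t$ by $C\sqrt{\log(et)\,\mathbb E\sigma_{b_t}^2}+C/t$.

For UCB, the regret is at most $2\sqrt{c_t}\,\sigma_{b_t}$ outside an event of probability $O(t^{-2})$. That event contributes $O(1/t)$ by Cauchy–Schwarz.

For joint TS, $b_t$ and the best action $b^*$ have the same conditional law (Russo and Van Roy, 2014). The expected regret therefore equals $\mathbb E[f_2(\beta_t,a_t,b^*)-\mu_{b^*}]$, which is at most $\sqrt{K\,\mathbb E\sigma_{b_t}^2}$.

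For independent TS, condition on the history and the context. Put $\bar\mu=\max_b\mu_b$ and $q_b=\mathbb P(N(\mu_b,\sigma_b^2)>\bar\mu)$. Then
$$\mathbb E\max_bf_2(\beta_t,a_t,b)\le\bar\mu+\sum_bq_b\sigma_b,\qquad \mathbb P(b_t=b)\ge2^{1-K}q_b .$$
The winning score has mean at least $\bar\mu$, so $\bar\mu-\mathbb E\mu_{b_t}\le\sqrt{K\,\mathbb E\sigma_{b_t}^2}$. Adding these bounds completes the proof. ∎

## B Proof of Theorem 3.1

Take one $\varepsilon\in(0,1)$ that works for both the schedule and soundness. For TS, set $c_t=1$ in the construction below. Put $c_{\min}=\inf_tc_t$.

**The instance.** Choose disjoint closed cubes $X_a\subset\mathcal X$, one for each $a\in\mathcal P$. Since $\mathcal H$ is dense in the continuous functions, there are $g\in\mathcal H$ and $\lambda>0$ with
$$g(\beta,a)\ge g(\beta,a')+\lambda\qquad(\beta\in X_a,\ a'\ne a).$$
After scaling, $\|g\|_{\mathcal H}\le\sqrt{c_{\min}}/2$. Call round $t$ a *deviation* if $\beta_t\in X_a$ and $a_t\ne a$ for some $a$.

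Fix first actions $A\ne B$, second actions $b^\circ\ne b'$, and a cube $Z$ in the interior of $X_B$. Put $f^\circ=f_2(\cdot,\cdot,b^\circ)$. Let $\mathcal W$ be the event that:

- $b^\circ$ maximizes $f_2(\beta,a,\cdot)$ unless $a=A$ and $\beta\in X_B$;
- $\gamma f_2(\beta,A,b')\ge\gamma f^\circ(\beta,A)+2\|g\|_\infty+3\lambda$ for $\beta\in Z$;
- $\|f_2\|_\infty\le M$ and $f^\circ$ is $M$-regular.

By Lemma A.1, $p=\mathbb P(\mathcal W)>0$ for a large enough $M$.

**An auxiliary law.** For a large integer $n$, define a law $\mathbb Q$ as follows. Draw $f_2$ and the contexts, and run the second stage, as in the true model.

1. In rounds $t\le n$, choose $a_t$ by UCB. Set $r_t=g(x_t)+\omega_t$ and $y_{1,t}=r_t-\gamma y_{2,t}$, where the $\omega_t$ are independent and uniform on $[-1/n,1/n]$.
2. Let $\hat f\in\mathcal H$ be the GP fit to $(x_t,y_{2,t})_{t\le n}$. Draw $\tilde f$ independently from the prior of $f_1$, conditioned to be $M_0$-regular with $\|\tilde f\|_\infty\le1/n$. Set $f_1=g-\gamma\hat f+\tilde f$.
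3. From round $n+1$ on, run the true algorithm in the true model with this $f_1$.

We claim that $\mathbb Q\ll\mathbb P$, as laws of $f_1$, $f_2$ and the history. Given everything in the first $n$ rounds, the law of $f_1$ under $\mathbb Q$ is absolutely continuous with respect to its prior, by the Cameron–Martin theorem. Each $y_{1,t}$ has a conditional density under $\mathbb Q$, and an everywhere positive one under $\mathbb P$. Under TS every action has positive probability. All other transition kernels agree, which proves the claim.

It therefore suffices to prove linear regret with positive $\mathbb Q$-probability.

Under $\mathbb Q$, the actions $a_t$ depend on $f_2$ only through past values of $y_2$, so soundness applies. With probability $1-o(1)$ as $n\to\infty$, the following hold for all $t\ge n$:

- $R'_t\le t^{1-\varepsilon/2}$, by Markov's inequality at dyadic times;
- the contexts are spread;
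- the TS scores in round $t+1$, if used, are within $\sigma_t\log t$ of $\mu_t$.

Also apply (F2) with $\delta=p/4$ to each of the sequences $\eta_{2,t}$ and $(\eta_{1,t}+\gamma\eta_{2,t})\mathbf 1\{t>n\}$. For large $n$, the intersection of all these events with $\mathcal W$ has positive probability. We work on it.

**The first $n$ rounds.** By (3) without noise, $|\mu_t-g|\le\sqrt{c_{\min}}\,\sigma_t$ for $t\le n$. A deviation in round $t\le n$ thus requires $\lambda\le2\sqrt{c_t}\,\sigma_{t-1}(x_t)$. By (F1), there are at most $Cn^{1-\varepsilon}L_n\le n^{1-\varepsilon/2}$ deviations. Lemma A.3, applied to each $X_a$, gives $\|\sigma_n\|_\infty\le n^{-1/2+o(1)}$.

Write $y_{2,t}=f^\circ(x_t)+\zeta_t+\eta_{2,t}$. Then $|\zeta_t|\le2M$. Unless round $t$ is a deviation, $|\zeta_t|$ equals the second-stage regret of that round. Hence $\|\zeta\|_2^2\le Cn^{1-\varepsilon/2}$, and Lemma A.2 gives
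$$\|\hat f-f^\circ\|_\infty\le n^{-\varepsilon/4+o(1)},\qquad\|\hat f\|_{\mathcal H}\le Cn^{1/2-\varepsilon/4}.$$
Put $F=f_1+\gamma f^\circ=g+\tilde f+\gamma(f^\circ-\hat f)$. Then $F$ is $Cn^{1/2-\varepsilon/4}$-regular and $\|F-g\|_\infty\le n^{-\varepsilon/5}$.

**No later round is a deviation.** Let $t\ge n$, and suppose that rounds $n+1,\dots,t$ are not deviations. Lemma A.3 gives $\|\sigma_t\|_\infty\le t^{-1/2+o(1)}$. Write
$$r_i=F(x_i)+\zeta_i+(\eta_{1,i}+\gamma\eta_{2,i})\mathbf 1\{i>n\}.$$
For $i\le n$ we have $|\zeta_i|\le2n^{-\varepsilon/5}$. For $n<i\le t$, $|\zeta_i|$ is $\gamma$ times the second-stage regret of round $i$. Thus $\|\zeta\|_2^2\le Ct^{1-2\varepsilon/5}$, and Lemma A.2 gives $\|\mu_t-F\|_\infty\le t^{-\varepsilon/5+o(1)}$.

The scores in round $t+1$ differ from $\mu_t$ by at most $t^{-\varepsilon/2+o(1)}$. These bounds are uniform in $n\le t$. For large $n$, all scores are therefore within $\lambda/3$ of $g$, and round $t+1$ is not a deviation.

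**Regret.** If $t>n$ and $\beta_t\in Z$, then $a_t=B$, and
$$\phi(\beta_t,B,b_t)\le F(\beta_t,B)\le\|g\|_\infty+\lambda .$$
On the other hand,
$$\phi(\beta_t,A,b')\ge F(\beta_t,A)+2\|g\|_\infty+3\lambda\ge\|g\|_\infty+2\lambda .$$
Hence $\liminf_T R_T/T\ge\lambda\,\mathrm{vol}(Z)/2^d$. Fatou's lemma gives $\mathbb ER_T=\Omega(T)$, and trivially $\mathbb ER_T\le2T\,\mathbb E\|\phi\|_\infty$. ∎

## C Proof of Theorem 3.2

Put $h=\varepsilon/\log^{2d}T$. The small constant $\varepsilon$ is chosen last, and $T$ is large in terms of it. No other constant depends on $\varepsilon$. Write $\beta=(\beta^1,\beta^\perp)$ with $\beta^1\in[-1,1]$.

**The instance.** Fix $A\ne B$ and $b^\circ\ne b'$, and put
$$\phi_-=\phi(\cdot,A,b^\circ),\quad\phi_+=\phi(\cdot,B,b^\circ),\quad\phi_0=\phi(\cdot,A,b'),\quad F=\phi(\cdot,\cdot,b^\circ).$$
The *target* has $\phi_\pm=\pm\beta^1$, $\phi_0=0$, and the value $-2$ for every other pair. Let $\mathcal O$ be the set of $\phi$ that are within $0.1$ of the target in value and in gradient, for every pair. Put $G=\phi_0-\max(\phi_-,\phi_+)$. Let $\mathcal W$ be the event that
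$$\phi\in\mathcal O,\qquad F\text{ is }M\text{-regular},\qquad h\le\max G\le2h .$$

We claim that $\mathbb P(\mathcal W)\ge ch$ for a suitable constant $M$. Let $k(\beta,a,b)=e_0(\beta)\mathbf 1\{(a,b)=(A,b')\}$. Since $k$ is a Cameron–Martin direction, $\phi=\bar\phi+\xi k$ with $\xi$ a nondegenerate Gaussian independent of $\bar\phi$. The function $F$ does not depend on $\xi$. The quantity $\max G$ increases in $\xi$ at a rate between $e^{-\tau_1d}$ and $1$, and it vanishes at the target.

By Lemma A.1, there are constants $u,M,c'>0$ such that the following hold together with positive probability:

- $F$ is $M$-regular and $|\xi|\le M$;
- the segment from $\phi-uk$ to $\phi+uk$ lies in $\mathcal O$;
- $\max G$ is negative at its first end and exceeds $c'$ at its second.

For each such $\bar\phi$, the event $\mathcal W$ holds on an interval of values of $\xi$ of length at least $h$ inside $[-M-u,M+u]$. This proves the claim. From now on we condition on $f_1,f_2$ in $\mathcal W$.

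**Geometry.** Each line in the $\beta^1$ direction meets the ridge $\{\phi_-=\phi_+\}$ once, at a point with $|\beta^1|\le0.1$. Let $w(\beta)$ be the distance to the ridge along this line. The function $G$ decreases at rate at least $0.8$ away from the ridge. Its maximizer $z$ therefore lies on the ridge, and
$$G\le2h-0.8w,\qquad|\phi_+-\phi_-|\le2.2w.\tag{4}$$
The set $S=\{w\le5h\}$ has probability at most $5h$. Define the following subsets of $\mathcal X$:
$$P_A=\{\beta^1\le z^1+h-|\beta^\perp-z^\perp|\},\qquad P_B=\{\beta^1\ge z^1+|\beta^\perp-z^\perp|\},$$
$$U=\{|\beta-(z^1+h/2,z^\perp)|\le h/20\}.$$
The sets $P_A$ and $P_B$ are convex, contain balls of a radius depending only on $d$, and contain $U$. The gradient bounds give
$$\phi_+-\phi_-\ge3h/4\quad\text{and}\quad\phi_0-\phi_+\ge h/3\qquad\text{on }U.\tag{5}$$
So on $U$ the function $F$ prefers $B$, while every first action other than $A$ has regret at least $h/3$.

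Now let $\beta\in P_a$ for some $a\in\{A,B\}$, with $q=|\beta^1-z^1|\ge6h$. Then $|\beta-z|\le2.5q$. On $P_A$ this gives $\phi_--\phi_+\ge1.5q$. On $P_B$ it gives $\phi_+-\phi_-\ge1.5q$ and $\phi_+-\phi_0\ge q/2-2h$. In both cases every first action other than $a$ has regret at least $h$.

**The posterior when regret is small.** For $T/2\le t<T$, let $\mathcal G_t$ be the event that:

- the first $t$ contexts are spread, and at most $10hT$ of them lie in $S$;
- the inequality in (F2) holds at time $t$, for the noise $\eta_{1,i}+\gamma\eta_{2,i}$ and $\delta=1/8$;
- $R_t\le Th^3$.

Work on $\mathcal G_t$. Put $\zeta_i=\phi(\beta_i,a_i,b_i)-F(x_i)$, and distinguish three kinds of round.

- If $b_i=b^\circ$, then $\zeta_i=0$.
- If $(a_i,b_i)=(A,b')$, then $\zeta_i=G+\max(\phi_+-\phi_-,0)$ and $\Delta_i\ge-G$, all evaluated at $\beta_i$. By (4), $|\zeta_i|\le4(2h+\Delta_i)$, and $\Delta_i\ge2h$ unless $\beta_i\in S$.
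- Otherwise $\Delta_i\ge1$ and $|\zeta_i|\le4$.

Since $\Delta_i\le4$, it follows that $\|\zeta\|_2^2\le C(R_t+Th^3)\le CTh^3$. Lemma A.2 gives
$$|\mu_t-F|\le M/t+C_1\sqrt{Th^3}\,\sigma_t.\tag{6}$$

For $a\in\{A,B\}$, a round with $\beta_i\in P_a$ and $a_i\ne a$ has $|\beta_i^1-z^1|\le6h$ or $\Delta_i\ge h$. There are at most $7hT+Th^2\le8hT$ such rounds. For small $\varepsilon$, Lemma A.3 applies and gives
$$\sigma_t^2(\beta,a)\le\frac{C_2\,\varepsilon}{hT}\qquad(\beta\in P_a,\ a\in\{A,B\}).\tag{7}$$

We now show that, on $\mathcal G_t$, round $t+1$ has conditional expected regret at least $ch^{d+1}$. Let $C_3\ge4C_1^2$ be a large constant.

**Case 1: UCB with $c_{t+1}>C_3Th^3$.** Put $N=\lceil\sqrt{\log T}\rceil$ and
$$g(\beta,a)=\mathbf 1\{a=B\}\,e_0(\beta)\big((1-\beta^1)/2\big)^N .$$
By (2), $\|g\|_{\mathcal H}^2\le C^NN!=T^{o(1)}$. Playing $B$ at $\beta^1\le-1/2$ costs at least $1/2$, so
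$$\sum_{i\le t}g(x_i)^2\le T(3/4)^{2N}+2R_t\le3Th^3 .$$
On $U'=P_A\cap\{\beta^1\le-1+1/N\}$ we have $g(\beta,B)\ge e^{-\tau_1d}/2$. Hence $\sigma_t(\beta,B)\ge c'/\sqrt{Th^3}$ on $U'$. By (7), $\sigma_t(\beta,A)\le\sigma_t(\beta,B)/8$ there.

By (6), the score of $B$ minus the score of $A$ is at least
$$-3+\sqrt{c_{t+1}}\Big(\tfrac12\sigma_t(\beta,B)-\tfrac32\sigma_t(\beta,A)\Big)\ge-3+c'\sqrt{C_3}/4 .$$
Fix $C_3$ so that this is positive. Then $A$ is not played on $U'$, and the regret there is at least $1/2$. The set $U'$ has probability at least $c/N\ge h^d$.

**Case 2: TS, or UCB with $c_{t+1}\le C_3Th^3$.** The scores are within $\sqrt{C_3Th^3}\,\sigma_t$ of $\mu_t$. For TS this holds with conditional probability at least $1/2$. By (6) and (7), on $U$ the scores of $A$ and $B$ are then within
$$M/t+(C_1+\sqrt{C_3})\sqrt{C_2\varepsilon}\;h$$
of $F$. Fix $\varepsilon$ so that this is at most $h/4$. By (5), $A$ is not played on $U$, and the regret there is at least $h/3$. The set $U$ has probability at least $ch^d$.

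**Conclusion.** If $\mathbb P(R_T>Th^3\mid f_1,f_2)\ge1/4$, the conditional expected regret is at least $Th^3/4$. Otherwise every $\mathcal G_t$ has conditional probability at least $1-\frac14-\frac18-o(1)\ge\frac12$, and the conditional expected regret is at least $cTh^{d+1}$. In both cases it is at least $cTh^{d+2}$. Multiplying by $\mathbb P(\mathcal W)\ge ch$ gives $\mathbb ER_T\ge cTh^{d+3}$. ∎

## D Proof of Theorem 3.3

For a node $v\in\mathcal P^j$, define its value by $V(v)=f_j(v)+\gamma\max_wV(w)$. The maximum runs over the children of $v$ and is omitted at depth $J$.

Let $n_v$ be the number of visits to $v$. Let $\bar q_v$ be the average noise-free reward of stage $j$ over those visits, with $\bar q_v=V(v)$ if $n_v=0$. The *shortfall* $D_v=n_v(V(v)-\bar q_v)$ is nonnegative and vanishes at depth $J$. At other depths,
$$D_v=\gamma\sum_wn_w\big(V^*-\bar q_w\big),\qquad V^*=\max_wV(w).\tag{8}$$
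At the root, (8) defines $D_\emptyset=\gamma R_t$. Let $S_v(n)$ be the sum of the noises in $y_j$ over the first $n$ visits to $v$, and put $u_t=\sigma_0\sqrt{c_t}$.

Let $\bar r_v$ be the average observed reward at $v$, or $0$ if $n_v=0$. There is a constant $\Lambda$ such that every stage satisfies
$$\frac{\sigma_0^2}{n_v+\Lambda}\le\sigma^2(v)\le\frac{\sigma_0^2}{n_v},\qquad|\mu(v)-\bar r_v|\le\frac{C\|\bar r\|_\infty}{n_v+1}.\tag{9}$$
To see this, let $\Sigma$ be the prior covariance. The posterior precision is $\Sigma^{-1}+\mathrm{diag}(n_v)/\sigma_0^2$, which gives the variance bounds. The mean minimizes $\sum_vn_v(x_v-\bar r_v)^2+\sigma_0^2x^\top\Sigma^{-1}x$. Comparison with $x=\bar r$ gives $\|\mu\|_\infty\le C\|\bar r\|_\infty$. The first-order condition $n_v(\bar r_v-\mu(v))=\sigma_0^2(\Sigma^{-1}\mu)_v$ then gives the last bound.

Below, $\varepsilon$ is small, and constants do not depend on it.

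### D.1 Above the Threshold

If $C_0$ is large in terms of $\varepsilon$, a union bound shows that with probability at least $1-\delta$,
$$\max_j\|f_j\|_\infty\le\varepsilon u_1,\qquad|S_v(n)|\le\varepsilon u_n\sqrt n\quad\text{for all }v,n .$$
On this event, (9) gives, up to round $t$,
$$|\mu(v)-\bar q_v|\le\frac{C\varepsilon u_t}{\sqrt{n_v+1}},\qquad D_v\le C\varepsilon u_tn_v.\tag{10}$$
We prove by downward induction on $j$ that, after every round $t$,
$$D_v\le\big(\theta_j+O(\sqrt\varepsilon)\big)u_t\sqrt{n_v}\qquad(v\in\mathcal P^j).\tag{11}$$
The case $j=J$ is trivial, and the case $j=0$ is part (a).

Assume (11) at depth $j$. Let $v$ have depth $j-1$ and children $w_0,\dots,w_m$, with $V(w_0)=V^*$. Write $n_i$ and $\bar q_i$ for their statistics, and put $E_i=n_i(V^*-\bar q_i)\ge0$.

Since $\alpha_j>\theta_j$, there are $\alpha=\alpha_j+O(\sqrt\varepsilon)$ and $\theta=\theta_j+O(\sqrt\varepsilon)$, with $0\le\theta<\alpha$, such that $E_0\le\theta u_t\sqrt{n_0}$ and, in every round $t$,
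$$\mathrm{score}(w_i)\le\bar q_i+\frac{\alpha u_t}{\sqrt{n_i}},\qquad\mathrm{score}(w_0)\ge V^*+\frac{(\alpha-\theta)u_t}{\sqrt{n_0+\Lambda}}.$$
The first score bound follows from (9) and (10). For the second, bound $D_{w_0}$ by (11) if $n_0\ge1/\varepsilon$, and by (10) otherwise.

Fix $t$ and $i\ge1$ with $n_i\ge2$. Let $t'\le t$ be the last round in which $w_i$ was chosen. Comparing the scores in that round bounds the value of $E_i$ just before it by
$$u_{t'}\Big[\alpha\sqrt{n_i-1}-\frac{(\alpha-\theta)(n_i-1)}{\sqrt{n_0+\Lambda}}\Big].$$
Here we used that $n_0$ only increases. The bracket must be nonnegative, so we may replace $u_{t'}$ by $u_t$. Adding the last visit gives
$$E_i\le u_t\Big[\alpha\sqrt{n_i}-\frac{(\alpha-\theta)n_i}{\sqrt{n_0+\Lambda}}+C\Big],$$
which also holds when $n_i\le1$.

Define $y\ge0$ by $\sum_{i\ge1}n_i=my^2(n_0+\Lambda)$, so that $n_v+\Lambda=(1+my^2)(n_0+\Lambda)$. Summing over $i$ and applying Cauchy–Schwarz gives
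$$\sum_{i=0}^mE_i\le u_t\sqrt{n_v+\Lambda}\,\Big[\frac{\alpha(1+my)}{\sqrt{1+my^2}}-(\alpha-\theta)\sqrt{1+my^2}\Big]+Cu_t .$$
The bracket equals the function maximized in $\Psi(\alpha,\theta)$, and it decreases for $y\ge1$. Since $\Psi$ is Lipschitz, (8) yields
$$D_v\le\big(\theta_{j-1}+O(\sqrt\varepsilon)\big)u_t\sqrt{n_v}+Cu_t .$$
This gives (11) at depth $j-1$ when $n_v\ge1/\varepsilon$. For smaller $n_v$, (11) follows from (10). ∎

### D.2 Below the Threshold

**The instance.** Let $\alpha_k<\theta_k$, so $k<J$. For $j>k$, let $y_j$ attain the maximum in $\Psi(\alpha_j,\theta_j)$. Then $0<y_j\le1$ and $y_J<1$. Define
$$\nu_J=1,\qquad\nu_{j-1}=(1+my_j^2)\nu_j,\qquad d_j=\theta_j/\sqrt{\nu_j},$$
and the positive gaps
$$g_j=d_j+\frac{\alpha_j(1/y_j-1)}{\sqrt{\nu_j}}\quad(j>k),\qquad g_k=\frac{\theta_k-\alpha_k}{2\sqrt{\nu_k}},\qquad g_j=1\quad(j<k).$$
The recursion for $\theta_j$ gives
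$$\gamma\,\frac{d_j+my_j^2g_j}{1+my_j^2}=d_{j-1}\qquad(j>k).\tag{12}$$

Let $B$ be the first-stage action in round one, which is deterministic. Choose a path $v_1,\dots,v_J$ with $v_1\ne B$. In the target instance, $f_j=-g_j$ on the siblings of $v_j$, and $f_j=0$ elsewhere. The chosen path is then the unique optimal one.

Let $\mathcal W$ be the event that every $f_j$ is within $\varepsilon$ of the target and $|S_v(n)|\le\varepsilon n$ for all $v,n$. It has positive probability, by the law of large numbers and the full support of Gaussian laws. This probability does not depend on the schedule.

Work on $\mathcal W$, and compute $V$, $\bar q$ and $D$ in the target instance. Write $N_j=n_{v_j}$.

First suppose that $u_1\ge1/\varepsilon$. By (9), $|\mu(v)-\bar q_v|\le O(\varepsilon)+C/(n_v+1)$. For a sibling $w$ of $v_j$, and for $N_j\ge1$, this gives
$$\mathrm{score}(w)\ge-g_j-O(\varepsilon)+\frac{(1-O(\varepsilon))\alpha_ju_t}{\sqrt{n_w+\Lambda}},\qquad
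\mathrm{score}(v_j)\le\frac{C-D_{v_j}}{N_j}+O(\varepsilon)+\frac{\alpha_ju_t}{\sqrt{N_j}}.\tag{13}$$

**An invariant.** We show that, at the start of every round $t$,
$$N_j\le\nu_ju_t^2\qquad(k\le j\le J).\tag{14}$$
This holds for $t=1$. Assume that it holds up to round $t$. We claim that, after each of these rounds,
$$D_{v_j}\ge(d_j-O(\varepsilon))N_j-C\quad(j\ge k),\qquad N_{j-1}\ge(1+my_j^2-O(\varepsilon))N_j-C\quad(j>k).\tag{15}$$

The first inequality is trivial for $j=J$. Suppose that it holds for some $j>k$. Whenever $v_j$ is chosen with $N_j\ge1$, (13) and (14) show that each sibling $w$ satisfies
$$(1-O(\varepsilon))\sqrt{\frac{N_j}{n_w+\Lambda}}\le1+\frac{(g_j-d_j)\sqrt{\nu_j}}{\alpha_j}+O(\varepsilon)=\frac1{y_j}+O(\varepsilon).$$
Hence $n_w\ge(y_j^2-O(\varepsilon))N_j-C$ at all times considered. Summing over the siblings gives the second inequality for $j$.

By (8),
$$D_{v_{j-1}}/\gamma=D_{v_j}+g_j(N_{j-1}-N_j)\ge g_jN_{j-1}-(g_j-d_j+O(\varepsilon))N_j-C .$$
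Since $g_j\ge d_j$, the second inequality and (12) now give the first inequality for $j-1$. This proves (15).

At depth $k$ we have $-d_k+\alpha_k/\sqrt{\nu_k}=-2g_k$. So there is $\iota\in(0,1)$, independent of $\varepsilon$, with
$$-d_k+\alpha_k/\sqrt{(1-\iota)\nu_k}=-3g_k/2 .$$
If $N_k\ge(1-\iota)\nu_ku_{t'}^2$ at the start of a round $t'\le t$, then (13) and (15) bound the score of $v_k$ by $-3g_k/2+O(\varepsilon)$. Its siblings score at least $-g_k-O(\varepsilon)$, so $v_k$ is not chosen. Thus $N_k\le(1-\iota)\nu_ku_t^2+1$ after round $t$.

The second inequality of (15) then gives, for $j\ge k$ and small $\varepsilon$,
$$N_j/\nu_j\le(1+O(\varepsilon))(1-\iota)u_t^2+C\le u_t^2\le u_{t+1}^2 .$$
This proves (14), and so (15) holds in all rounds.

**Regret.** By (15) with $j=J$, the optimal path is played at most $(1-c)T+C$ times in $T$ rounds. Every other path has true regret at least $\min_j\gamma^{j-1}g_j-O(\varepsilon)>0$. The regret is therefore linear on $\mathcal W$. This proves the last sentence of (b), with $p_0=\mathbb P(\mathcal W)$ and $c_*=(\varepsilon\sigma_0)^{-2}$.

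**Arbitrary schedules.** Let $t_0$ be the first round with $u_t\ge1/\varepsilon$. While the first stage has played only $B$, its posterior satisfies
$$\mu(a)=\kappa_2(a,B)\mu(B),\qquad\mu(B)=\frac{n_B\bar r_B}{n_B+\sigma_0^2}.$$
Since $\kappa_2(a,B)<1$ for $a\ne B$, there is $M$ such that it plays $B$ again whenever $\bar r_B\ge M$ and $t<t_0$.

If $1<t_0<\infty$, replace the condition on $S_B$ in $\mathcal W$ by
$$S_B(n)\ge(M+C)n\quad(1\le n\le t_0-2),\qquad|S_B(n)|\le\varepsilon n\quad(n\ge t_0-1).$$
The new event still has positive probability. On it, $B$ is played in every round before $t_0$. The argument above then applies from round $t_0$, at which all $N_j$ are zero.

If $t_0=\infty$, keep the noise conditions of $\mathcal W$ but change the target. Take $f_1(B)$ so large that $\bar r_B\ge M$ always, and give another action a still larger value. The suboptimal action $B$ is then played forever. ∎
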